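# Step Sizes Alone Accelerate the Projection Gradient Method for Smooth Convex–Concave Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the ratio of a nonnegative smooth convex function and a positive smooth concave function over a closed convex subset of a Euclidean space, assuming that a solution exists. Prangprakhon, Feesantia and Nimana proved that a projection gradient method converges at the rate $O(1/N)$ when an upper bound on the denominator is known. We keep their iteration and change only its step sizes. Our deterministic adaptive rule needs the Lipschitz constants of the two gradients, but no bound on the denominator, no distance estimate and no horizon. The whole sequence of iterates converges to a solution, and the best of the first $N$ objective values has error $o(N^{-1.273})$. With another value of one parameter, the error of the $N$-th iterate itself is $O(N^{-1.12})$ for all $N$. The constants do not depend on the dimension.

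## 1. Introduction

Ratio objectives arise whenever a cost is measured per unit of return, output or transmitted information. We study the problem

$$\theta^*:=\min_{x\in C}\theta(x),\qquad \theta(x):=\frac{f(x)}{g(x)},\tag{1}$$

where $C$ is a nonempty closed convex subset of a Euclidean space $E$. Throughout, the solution set $\mathcal S$ is nonempty and the following conditions hold.

- **(A$_f$)** $f:E\to\mathbb R$ is convex and differentiable, $\nabla f$ is $L_f$-Lipschitz with $L_f>0$, and $f\ge0$ on $C$.
- **(A$_g$)** $g:E\to\mathbb R$ is concave and differentiable, $\nabla g$ is $L_g$-Lipschitz with $L_g\ge0$, and $g>0$ on $C$.

Dinkelbach's method [2] solves a convex program in each iteration. The splitting method of Boţ and Csetnek [3] requires a proximal step for $f$ over $C$. Prangprakhon, Feesantia and Nimana [1] avoided these subproblems with the iteration

$$x_{n+1}=P_C\big(x_n-\eta_n\nabla f(x_n)+\eta_n\theta_n\nabla g(x_n)\big),\qquad \theta_n=\theta(x_n).\tag{2}$$

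From a bound $g\le M$ on $C$, they constructed nonincreasing step sizes for which $x_n$ converges to a solution and $\min_{n\le N}\theta_n-\theta^*=O(1/N)$.

Faster rates are available if one abandons (2). On a compact set the ratio is quasar-convex, so the inexact accelerated proximal method of Martínez-Rubio [4] attains $O(N^{-2})$ up to logarithms. We ask instead whether (2) itself can be accelerated.

For convex minimization, that is, for $g\equiv1$, much is known. The silver step sizes of Altschuler and Parrilo [5] give gradient descent the exponent $\log_2(1+\sqrt2)\approx1.2716$. Bok and Altschuler [8] extended this to projected and proximal steps. Zhang, Lee, Du and Chen [9] obtained an exponent of about $1.1195$ valid at every iteration of unconstrained gradient descent. Both exponents are optimal for predetermined steps [10,11]. Recent work shows that adaptive or random steps do better on unconstrained convex problems [12–14]. The deterministic rule of [12] has exponent $1.275$, given a horizon and a distance bound. The randomized rules of [14] have exponents $1.3608$ at a recommended point and $1.306$ at the current point, both in expectation.

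These results do not apply to (2). The ratio is not convex, and the convex function $f-\theta_ng$ changes at every step, including the steps at which $\theta_n$ increases.

We give a step-size rule for (2), depending on a parameter $\tau\in[0,1]$, with the following properties under (A$_f$) and (A$_g$).

- The whole sequence $\{x_n\}$ converges to a point of $\mathcal S$ (Theorem 1). The denominator may be unbounded.
- For $\tau=0$, $\min_{n\le N}\theta_n-\theta^*=o(N^{-1.273})$. For $\tau=1$, $\theta_N-\theta^*=O(N^{-1.12})$ (Theorem 2).

To our knowledge, these are the first polynomial improvements of the rate in [1] for iteration (2) that need no growth condition. Both exponents exceed the limits for predetermined steps. We do not improve the exponents of [12,14] in the unconstrained convex case.

Several ingredients have precedents. Joining two schedules by a long step comes from [5–7], and the balance behind the last-iterate exponent comes from [9]. The fact that a data-dependent or random choice can beat the silver exponent appears in [12–14]. Our test is an instance of the method of conditional expectations, and our outer loop tunes itself in the spirit of AdaGrad [16]. The main new work is the control of the errors caused by the denominator, which the recursion amplifies at every level.

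Section 2 collects estimates valid for arbitrary step sizes. Section 3 presents the method and its analysis. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

We write $N_C(x)$ for the normal cone. Recall that $P_C$ is nonexpansive, and that $y=P_C(x)$ if and only if $y\in C$ and $x-y\in N_C(y)$.

**Proposition 1** ([15], Theorem 2.1.5). *If $\varphi:E\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$, then*
$$\tfrac1{2L}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .$$

Let $\{x_n\}$ satisfy (2), with $x_1\in C$ and $\eta_n>0$. Put
$$g_n=g(x_n),\quad d_n=\nabla f(x_n)-\theta_n\nabla g(x_n),\quad \ell_n=L_f+\theta_nL_g,\quad \beta_n=\frac{\|\nabla g(x_n)\|}{g_n}+\sqrt{\frac{L_g}{g_n}} .$$
Define residuals by
$$e_1=d_1,\qquad e_{n+1}=d_{n+1}-d_n+\frac{x_n-x_{n+1}}{\eta_n},\qquad r_n=\|e_n\| .$$
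Then $e_n-d_n\in N_C(x_n)$.

Each step will be labelled *short* or *long*. Let
$$\hat t_n=\eta_n\langle d_n,x_n-x_{n+1}\rangle-\tfrac12\|x_n-x_{n+1}\|^2 .$$
We set $t_n=\hat t_n$ for a short step and $t_n=\frac12\eta_n^2r_n^2$ for a long step.

**Lemma 1.** *For every $n$ and $u\in C$:*

*(a) $g(u)(\theta_n-\theta(u))\le r_n\|x_n-u\|$.*

*(b) $\frac12\|x_{n+1}-x_n\|^2\le t_n\le\frac12\eta_n^2r_n^2$.*

*(c) $\frac12\|x_{n+1}-u\|^2\le\frac12\|x_n-u\|^2-\eta_ng(u)(\theta_n-\theta(u))+t_n$.*

*(d) If $\ell_n\le L$, then $g_{n+1}(\theta_{n+1}-\theta_n)\le Lt_n$.*

*(e) If $\ell_n\le L$ and the step is short with $\eta_n\le1/L$, then $S=\eta_n(\theta_n-\theta_{n+1})$ satisfies*
$$g_{n+1}S-t_n\ge\tfrac12\|\eta_ne_{n+1}-S\nabla g(x_{n+1})\|^2 .$$

*Proof.* The function $\varphi=f-\theta_ng$ is convex and has an $\ell_n$-Lipschitz gradient. Moreover, $\varphi(x_n)=0$ and $\nabla\varphi(x_n)=d_n$. Hence
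$$g(u)(\theta_n-\theta(u))\le\langle d_n,x_n-u\rangle\le\langle e_n,x_n-u\rangle,\tag{3}$$
which gives (a).

Let $z=x_{n+1}-x_n$. The projection inequality reads $\langle z,x_{n+1}-u\rangle\le\eta_n\langle d_n,u-x_{n+1}\rangle$. With $u=x_n$ it gives $\hat t_n\ge\frac12\|z\|^2$ and $\langle d_n,z\rangle\le0$. By (3), $\hat t_n\le\eta_nr_n\|z\|-\frac12\|z\|^2\le\frac12\eta_n^2r_n^2$. This proves (b). For general $u$, the projection inequality gives
$$\tfrac12\|x_{n+1}-u\|^2-\tfrac12\|x_n-u\|^2\le\eta_n\langle d_n,u-x_n\rangle+\hat t_n,$$
and (c) follows from (3). Part (d) follows from $\varphi(x_{n+1})\le\langle d_n,z\rangle+\frac L2\|z\|^2$.

Finally, let $y=\nabla\varphi(x_{n+1})-d_n$. Proposition 1 gives
$$g_{n+1}S=-\eta_n\varphi(x_{n+1})\ge-\eta_n\langle d_n+y,z\rangle+\tfrac12\eta_n^2\|y\|^2 .$$
Thus $g_{n+1}S-t_n\ge\frac12\|\eta_ny-z\|^2$, and $\eta_ny-z=\eta_ne_{n+1}-S\nabla g(x_{n+1})$. □

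**Lemma 2.** *If $\beta_n\|x_i-x_n\|\le\zeta\le\frac14$, then $|g_i/g_n-1|\le2\zeta$ and $\beta_i\le(1+6\zeta)\beta_n$.*

*Proof.* Smoothness gives $|g_i-g_n|\le(\zeta+\zeta^2/2)g_n$ and $\|\nabla g(x_i)\|\le\|\nabla g(x_n)\|+\zeta\sqrt{L_gg_n}$. Hence $\beta_i\le\frac{1+\zeta}{1-2\zeta}\beta_n$. □

For $i\le j$, with sums over $i\le l<j$, define
$$H_{ij}=\sum\eta_l,\qquad S_{ij}=\sum\eta_l(\theta_l-\theta_j),\qquad T_{ij}=\sum t_l,\qquad V_{ij}=\sum_{l\text{ long}}t_l .$$
Let $\nu_{ij}$ be the number of short steps in this range. Given $\gamma>0$, put
$$J_{ij}=\gamma S_{ij}-T_{ij},\qquad X_{ij}=J_{ij}-\tfrac12H_{ij}^2r_j^2,\qquad Z_{ij}=\tfrac12\gamma H_{ij}(\theta_i-\theta_j)-J_{ij}.$$

The next device turns identities between polynomials into identities between these quantities. Fix a starting index $s$ and write $z_l=H_{sl}$. For a polynomial $W(z)$ of degree at most two and $s\le i\le j$, let
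$$\Phi_{ij}(W)=\tfrac12W''\sum_{l=i}^{j-1}(\gamma\eta_l\theta_l-t_l)-\tfrac12\Big[\gamma W'(z_l)\theta_l+W(z_l)r_l^2\Big]_{l=i}^{l=j}.$$
This expression is linear in $W$ and additive over adjacent ranges of indices.

**Lemma 3.** *(a) We have*
$$\Phi_{ij}\big((z-z_i)^2\big)=X_{ij},\qquad\Phi_{ij}\big((z-z_i)(z_j-z)\big)=Z_{ij},\qquad\Phi_{ij}(1)=\tfrac12(r_i^2-r_j^2).$$
*If step $i$ is long, then $\Phi_{i,i+1}\big((z-z_{i+1})^2\big)=0$.*

*(b) $2Z_{ij}\ge(g_i+g_j-2\gamma)S_{ij}+(\gamma-g_i)H_{ij}(\theta_i-\theta_j)$.*

*Proof.* Part (a) is direct substitution. For (b), sum Lemma 1(c) over $i\le l<j$, once with $u=x_i$ and once with $u=x_j$, and add the results. The distances cancel, leaving
$$(g_i+g_j)S_{ij}-g_iH_{ij}(\theta_i-\theta_j)\le2T_{ij}.$$
This is (b). □

## 3. Algorithm and Convergence Results

Fix
$$q=0.7855,\qquad a_1=\tfrac9{49},\qquad a_2=\tfrac{57}{140},\qquad a_3=\tfrac37 .$$
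For $0<a<c$ and $0\le\delta<a^2$, the *pair associated with* $(a,c,\delta)$ is
$$\kappa=\frac{c-a}{1+\sqrt{(a^2-\delta)/(c^2-\delta)}},\qquad w=\frac{c^2-\delta}{\kappa^2}.$$
Comparing leading coefficients and the values at $z=a$ and $z=c$ shows that
$$z^2=\delta+w(z-c+\kappa)^2+(w-1)(z-a)(c-z).\tag{4}$$

The following recursive procedure performs steps (2) whose sizes add up to $H$. A number $L>0$ stays fixed throughout the recursion.

**Algorithm 1: Block$(H,\varepsilon,\lambda)$.**

*Initialization.* Let $s$ be the current index. Put $b=\lambda(100LH)^q$, $\gamma=(1+\varepsilon^{5/4})g_s$, and
$$R_j=\tfrac12\varepsilon H^2r_j^2,\qquad F_j=X_{sj}+0.188R_j-0.1\varepsilon V_{sj}-\lambda\nu_{sj}.$$
If $LH\le1$, take one short step of size $H$ and return.

*Step 1.* Run Block$(a_1H,\varepsilon,\lambda)$, ending at index $j_1$.

*Step 2.* Let $(\kappa_1,w_1)$ be associated with $(a_1,a_3,0.035\varepsilon)$, and put $h_1=\kappa_1-\frac3{140}$. Take a long step of size $(a_3-a_1-\kappa_1)H$. Run Block$(h_1H,0.8\varepsilon,\lambda/w_1)$, ending at $j_2$.

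*Step 3.* If $F_{j_2}\ge-0.4928\,b$, set $(j,a)=(j_2,a_2)$. Otherwise take a long step of size $H/140$, run Block$(H/70,0.8\varepsilon,\lambda/900)$, ending at $j_3$, and set $(j,a)=(j_3,a_3)$.

*Step 4.* Let $(\kappa_2,w_2)$ be associated with $(a,1,0.195\varepsilon)$. Take a long step of size $(1-a-\kappa_2)H$. Run Block$(\kappa_2H,0.8\varepsilon,\lambda/w_2)$.

Note that $H_{sj_i}=a_iH$. As $\varepsilon\to0$,
$$\kappa_1\to\tfrac6{35},\qquad w_1\to\tfrac{25}4,\qquad h_1\to\tfrac3{20},\qquad\kappa_2\to\begin{cases}83/197,&a=a_2,\\ 2/5,&a=a_3.\end{cases}\tag{5}$$
So for small $\varepsilon$ all steps are positive, the recursion is finite, and $w_1,w_2>5$.

The outer method uses a sufficiently small absolute constant $\varepsilon_0\in(0,0.01]$, supplied by Lemma 5. We use the convention $1/0=\infty$.

**Algorithm 2: Projection gradient method with adaptive long steps.**

*Initialization.* Choose $x_1\in C$ and $\tau\in[0,1]$. Set $n_1=1$, $\hat H_1=1/\ell_1$, $A_0=1$ and $U_0=0$. For $k=1,2,\dots$, perform the following cycle, with $n=n_k$.

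*Step 1.* If $r_n=0$, stop. Otherwise set
$$H_k=\min\Big\{\hat H_k,\ \frac{\varepsilon_0^2}{\beta_nr_n},\ \frac{A_{k-1}^{-\tau/2}}{r_n}\Big\},\qquad L_k=\max\{2\ell_n,1/H_k\},\qquad b_k=\tfrac15\varepsilon_0H_k^2r_n^2 .$$

*Step 2.* With $L=L_k$, run Block$\big(H_k,\varepsilon_0,b_k(100L_kH_k)^{-q}\big)$, ending at index $n_{k+1}$.

*Step 3.* Put $\omega_k=H_kr_n^2/g_n$ and $v_k=\theta_n-\theta_{n_{k+1}}+\omega_k$. Update
$$A_k=A_{k-1}+H_k,\qquad U_k=U_{k-1}+(1+g_n)H_kv_k,\qquad\hat H_{k+1}=\big(1+(1+U_k)^{-2}\big)H_k .$$

**Remark 1.** (i) Each iteration uses one projection and one evaluation of each of $f,g,\nabla f,\nabla g$. No step is rejected.

(ii) If $r_n=0$, then $x_n\in\mathcal S$ by Lemma 1(a). We therefore assume that Algorithm 2 does not stop.

Below, $\lesssim$ and $O(\cdot)$ in the proofs hide absolute constants. In Lemmas 4 and 5, $o(1)$ tends to zero with $\varepsilon$, uniformly in all other data.

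An *anchor* of an index $s$ is either $n=s$, in which case we put $\eta=t=0$, or $n=s-1$ with step $n$ long, in which case we put $\eta=\eta_n$ and $t=t_n$. The first lemma bounds a stretch of the trajectory by the residual at its anchor.

**Lemma 4.** *Let $n$ be an anchor of $s<m$. Write $h,S,T,V,J$ for $H_{sm},S_{sm},T_{sm},V_{sm},J_{sm}$, and put $\Delta=\theta_n-\theta_m$ and $\alpha^2=(\eta^2+h^2)r_n^2$. Let $b\ge0$, and let $\varepsilon$ be sufficiently small. Suppose that $Lh\ge0.01$, that the short steps between $s$ and $m$ have size at most $1/L$, and that, for $n\le i\le m$,*
$$\ell_i\le L,\qquad|g_i/g_n-1|\le\varepsilon^{5/4},\qquad|\gamma/g_n-1|\le3\varepsilon^{5/4},\qquad J+b\ge\varepsilon V/20 .$$
*Then the following statements hold.*

*(a) $J+b\le(1+o(1))(\frac12\alpha^2+b)$.*

*(b) $g_nh|\Delta|+g_n|S|\lesssim\alpha^2+b+V$.*

*(c) For $n\le i\le m$, $\|x_i-x_n\|^2\lesssim(\alpha^2+b)/\varepsilon$ and $g_n(\theta_i-\theta_n)\lesssim L(\alpha^2+b)/\varepsilon$.*

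*(d) If $n=s$, then $J+b\le2(g_nh\Delta+2b)$ and $T\lesssim(g_nh\Delta+2b)/\varepsilon$.*

*Proof.* Dividing $g$, $L_g$ and $\gamma$ by $g_n$ changes neither the iterates nor the assertions. So assume $g_n=1$.

By Lemma 1(d,e), a long step increases $\theta$ by at most $2Lt_i$, and a short step decreases it by at least $Lt_i/2$. Therefore
$$\theta_i-\theta_n\le2L(t+V),\qquad T\le2\Delta/L+4t+5V\le200h\Delta_++4t+5V.\tag{6}$$

Let $\rho=\|x_m-x_n\|$. Summing Lemma 1(c) with $u=x_n$, and using $\frac12\|x_s-x_n\|^2\le t$, gives
$$\tfrac12\rho^2\le t+h\Delta-(S-T).$$
Here $S-T=J/\gamma+O(\varepsilon^{5/4})T$. By (6) and $V\le20(J+b)/\varepsilon$, we obtain
$$(1-o(1))(J+b)+\tfrac12\rho^2\le(1+o(1))(t+b)+h\Delta+o(1)h\Delta_+.\tag{7}$$

Lemma 1(a) gives $h\Delta_+\le(1+o(1))hr_n\rho$. Young's inequality in (7) now proves (a) and shows that $\rho^2\lesssim\alpha^2+b$. Hence $h\Delta_+\lesssim\alpha^2+b$. If $\Delta<0$, then (7) gives $-h\Delta\le2(t+b)$. By (6),
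$$T\lesssim\alpha^2+b+V\lesssim(\alpha^2+b)/\varepsilon .$$
Since $\gamma S=J+T$, part (b) follows.

Let $\bar\rho=\max_i\|x_i-x_n\|$. Lemma 1(a,c) gives $\frac12\bar\rho^2\le t+2hr_n\bar\rho+T$. Together with (6), this proves (c). For $t=0$, (7) gives the first assertion of (d), and then (6) gives the second. □

The *size* $\sigma$ of a call Block$(H,\varepsilon,\lambda)$ with anchor $n$ is defined by
$$\sigma^2=\max\{(\eta^2+H^2/5)r_n^2,\ b/\varepsilon\}.$$
The call is *admissible* if
$$LH\ge0.01,\qquad\ell_n\le(1-\varepsilon)L,\qquad\sigma\beta_n\le\varepsilon^2 .$$

The next lemma is the core of the analysis. The tolerance $\varepsilon$ shrinks in the recursion, but the size shrinks at least as fast as $\varepsilon^2$. This keeps the variation of the denominator below the tolerance at every level.

**Lemma 5.** *There are absolute constants $K_0,\varepsilon_0>0$ such that every admissible call with $\varepsilon\le\varepsilon_0$, running from $s$ to $m$, satisfies*
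$$X_{sm}+R_m-0.1\varepsilon V_{sm}-\lambda\nu_{sm}\ge-b,\tag{8}$$
$$\|x_i-x_n\|^2\le K_0\sigma^2/\varepsilon,\qquad g_n(\theta_i-\theta_n)\le K_0L\sigma^2/\varepsilon\qquad(n\le i\le m).\tag{9}$$
*It also satisfies the hypotheses of Lemma 4.*

*Proof.* We use induction on the depth of the recursion. The constant $K_0$ is chosen first. It only has to dominate the absolute constants arising from Lemma 4(c) and from Part 1 below.

Suppose that (9) holds up to some index with $16K_0$ in place of $K_0$. Then $\beta_n\|x_i-x_n\|\le4\sqrt{K_0}\,\varepsilon^{3/2}$. Since $L_g\le\beta_n^2g_n$, also $\ell_i-\ell_n\le16K_0\varepsilon^3L$. By Lemma 2, we can choose $\varepsilon_0$ so small that, on this range of indices,
$$|g_i/g_{i'}-1|\le\tfrac12\varepsilon^{5/4},\qquad\beta_i\le1.01\beta_n,\qquad\ell_i\le(1-0.8\varepsilon)L.\tag{10}$$
We will also use (8) in the equivalent form
$$J_{sm}+b\ge\tfrac12(1-\varepsilon)H^2r_m^2+0.1\varepsilon V_{sm}+\lambda\nu_{sm}.\tag{11}$$

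*Part 1: a single step.* Let $LH\le1$, so that $m=s+1$. Lemmas 1 and 2 give
$$\|x_s-x_n\|\le\sigma,\qquad g_s/g_n=1+O(\varepsilon^2),\qquad\beta_s\le2\beta_n,\qquad-r_n\sigma\le g_s(\theta_s-\theta_n)\le\tfrac12L\sigma^2 .$$
Hence $\ell_s\le L$ and $Hg_s|\theta_s-\theta_n|\lesssim\sigma^2$. It follows that
$$H\|d_s-d_n\|\le HL\|x_s-x_n\|+H|\theta_s-\theta_n|g_s\beta_s\lesssim\sigma .$$
Since $x_n=P_C(x_n+H(e_n-d_n))$, nonexpansiveness yields
$$\|x_m-x_n\|\le\|x_s-x_n\|+Hr_n+H\|d_s-d_n\|\lesssim\sigma .$$
Also $\theta_m\le\theta_s$ by Lemma 1(e). This proves (9), and hence (10).

By Lemma 1(a), $S=H(\theta_s-\theta_n)+H(\theta_n-\theta_m)$ satisfies $0\le g_sS\lesssim\sigma^2$. Combining Lemma 1(e) with $(1-\varepsilon)\|y+y'\|^2\le\|y\|^2+\|y'\|^2/\varepsilon$, we get
$$\tfrac12(1-\varepsilon)H^2r_m^2\le g_mS-t_s+\frac{S^2g_m^2\beta_m^2}{2\varepsilon}\le\big(g_m+O(\varepsilon^3)g_s\big)S-t_s\le J_{sm}.$$
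Here $V_{sm}=0$, $\nu_{sm}=1$ and $\lambda\le b$, so (11) holds.

*Part 2: admissibility of the subcalls.* From now on $LH>1$. The first subcall has the same anchor, $\varepsilon$ and $\gamma$ as the parent, and size at most $\sigma$. It is therefore admissible.

Each *later* subcall is anchored at the long step preceding it. Mark its parameters by primes. We will show successively that
$$\sigma'^2\le0.4\,\sigma^2.\tag{12}$$
Given (10) up to its anchor, (12) makes the subcall admissible, because $1.01\sqrt{0.4}<0.8^2$ and $H'\ge H/70$. By induction, each admissible subcall then adds at most $(K_0\sigma^2/\varepsilon)^{1/2}$ to $\|x_i-x_n\|$, and at most $K_0L\sigma^2/\varepsilon$ to $g_n(\theta_i-\theta_n)$. There are at most four subcalls, so (10) extends to the end of the subcall. Lemma 4 applies to it, with its own $\gamma'$.

Since $b'\le b/5$, we always have $b'/\varepsilon'\le\sigma^2/4$. It remains to bound the other term of $\sigma'^2$.

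For the first subcall, (11) and Lemma 4(a) give $a_1^2H^2r_{j_1}^2\le(1+o(1))\sigma^2$. Here we used $a_1^2<1/5$ and $b\le\varepsilon\sigma^2$. By (5),
$$\frac{(a_3-a_1-\kappa_1)^2+h_1^2/5}{a_1^2}<0.3 .$$
This proves (12) in Step 2.

The same argument for that subcall gives $h_1^2H^2r_{j_2}^2\le(2+o(1))\sigma^2$. Since $(140^{-2}+70^{-2}/5)/h_1^2<0.005$, (12) holds in Step 3 as well. Step 4 is treated in Part 5.

*Part 3: errors caused by the denominator.* For a later subcall running from $i+1$ to $l$, put
$$\mathcal E_i=R_i+\varepsilon V_{i+1,l}+b .$$
Lemma 4(b) gives
$$\varepsilon^{5/4}\gamma\big(|S_{i+1,l}|+H|\theta_i-\theta_l|\big)\lesssim\varepsilon^{1/4}\mathcal E_i.\tag{13}$$
By (10), $|\gamma-\gamma'|\lesssim\varepsilon^{5/4}\gamma$. So if $H'=hH$, inequality (8) for the subcall, rewritten with the parent's $\gamma$ and $R_l$, becomes
$$X_{i+1,l}\ge-0.8h^2R_l+0.08\varepsilon V_{i+1,l}+\lambda'\nu_{i+1,l}-\frac{\lambda'}{\lambda}h^qb-o(1)\mathcal E_i.\tag{14}$$

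Next, $S_{il}=S_{i+1,l}+\eta_i(\theta_i-\theta_l)$. When $j_3$ is defined, we also have $S_{j_1j_3}=S_{j_1j_2}+S_{j_2j_3}+H_{j_1j_2}(\theta_{j_2}-\theta_{j_3})$. Lemma 3(b), (10) and (13) therefore give
$$Z_{il}\ge-o(1)\mathcal E_i,\qquad Z_{j_1j_3}\ge-o(1)(\mathcal E_{j_1}+\mathcal E_{j_2}).\tag{15}$$

*Part 4: the test.* We claim that if $F_{j_2}<-0.4928\,b$, then
$$F_{j_3}\ge-0.513\,b.\tag{16}$$
Put
$$\xi=\frac{(w_1-1)(a_2-a_1)(a_3-a_2)}{a_2^2-a_3^2/4}=\frac{73}{348}+o(1),\qquad\chi=899\xi-w_1+1>0 .$$
Comparing leading coefficients and the values at $a_2$ and $a_3$ shows that
$$\xi z^2=900\xi\big(z-a_3+\tfrac1{70}\big)^2+(w_1-1)(z-a_1)(a_3-z)+\chi(z-a_2)(a_3-z).\tag{17}$$

By additivity,
$$(1-\xi)X_{sj_2}+\xi X_{sj_3}=X_{sj_1}+\Phi_{j_1j_2}(z^2)+\Phi_{j_2j_3}(\xi z^2).$$
Expand the second term by (4) for $(a_1,a_3,0.035\varepsilon)$, and the third by (17). In both identities, replace $z$ by $z/H$ and multiply by $H^2$. Lemma 3(a) yields
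$$\begin{aligned}(1-\xi)X_{sj_2}+\xi X_{sj_3}={}&X_{sj_1}+0.035(R_{j_1}-R_{j_2})+w_1X_{j_1+1,j_2}\\&+900\xi X_{j_2+1,j_3}+(w_1-1)Z_{j_1j_3}+\chi Z_{j_2j_3}.\end{aligned}$$

Now insert (8) for the first subcall, together with (14) and (15). A long step of size $cH$ at index $i$ contributes $c^2R_i$ to $\varepsilon V$. The step counts cancel, and we obtain
$$\begin{aligned}(1-\xi)F_{j_2}+\xi F_{j_3}\ge{}&-(a_1^q+h_1^q+\xi\,70^{-q})\,b+c_1R_{j_1}+c_2R_{j_2}+c_3R_{j_3}\\&+(0.08w_1-0.1)\varepsilon V_{j_1+1,j_2}+71.9\,\xi\varepsilon V_{j_2+1,j_3}-o(1)(\mathcal E_{j_1}+\mathcal E_{j_2}).\end{aligned}$$
For small $\varepsilon$, the coefficients satisfy
$$\begin{aligned}c_1&=0.035-a_1^2-0.1(a_3-a_1-\kappa_1)^2>0.0007,\\c_2&=0.188(1-\xi)-0.035-0.8w_1h_1^2-0.1\xi/140^2>0.001,\\c_3&=\xi\,(0.188-0.8\cdot900/70^2)>0 .\end{aligned}$$
Moreover,
$$\big(\tfrac9{49}\big)^q<0.26419,\qquad\big(\tfrac3{20}\big)^q<0.22534,\qquad\tfrac{73}{348}\,70^{-q}<0.00746,$$
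and these bounds add up to $0.49699$.

Thus the error terms are absorbed for small $\varepsilon$, and $(1-\xi)F_{j_2}+\xi F_{j_3}\ge-0.497\,b$. The failure of the test gives $F_{j_3}\ge-(0.4928+0.0042/\xi)\,b$, which implies (16).

*Part 5: the last subcall.* For either outcome of the test, $F_j\ge-b$. In particular,
$$J_{sj}+b\ge\tfrac12(a^2-0.188\varepsilon)H^2r_j^2+0.1\varepsilon V_{sj}.$$
So Lemma 4 applies from $s$ to $j$. Since $a^2<1/5$, it gives $a^2H^2r_j^2\le(1+o(1))\sigma^2$. By (5), for both values of $a$,
$$\frac{(1-a-\kappa_2)^2+\kappa_2^2/5}{a^2}<0.392 .$$
This proves (12) in Step 4, so Parts 2 and 3 apply to the last subcall.

Identity (4) for $(a,1,0.195\varepsilon)$ and Lemma 3(a) give
$$X_{sm}=X_{sj}+0.195(R_j-R_m)+w_2X_{j+1,m}+(w_2-1)Z_{jm}.$$
Use (14), (15), $w_2\kappa_2^2\le1$ and $(1-a-\kappa_2)^2<0.03$. The left-hand side of (8) is then at least
$$F_j-\kappa_2^qb+0.004R_j+0.005R_m+0.3\varepsilon V_{j+1,m}-o(1)\mathcal E_j .$$
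Finally,
$$0.4928+\big(\tfrac{83}{197}\big)^q<0.4928+0.50715<1,\qquad0.513+\big(\tfrac25\big)^q<0.513+0.48688<1 .$$
Hence (8) holds for both outcomes when $\varepsilon_0$ is small.

By (10) and (11), Lemma 4 now applies to the whole call. As $\alpha^2+b\le6\sigma^2$, Lemma 4(c) gives (9) with an absolute constant that does not depend on $K_0$. This closes the induction. □

We turn to Algorithm 2. From now on $\varepsilon_0$ is fixed. Fix $x^*\in\mathcal S$ and define
$$\Lambda_k=\theta_{n_k}-\theta^*+\omega_k/20 .$$
The letter $K$ denotes positive constants that may change from line to line. They depend only on
$$L_f,\quad L_g,\quad\theta_1,\quad g(x_1),\quad\|d_1\|,\quad\|x_1-x^*\|,\quad g(x^*),\quad\|\nabla g(x^*)\|,\tag{18}$$
and on the minimum of $g$ over $C\cap\mathcal B$. Here $\mathcal B$ is a closed ball around $x^*$ whose radius is determined by (18).

Call cycle $k$ *capped* if $H_k<\hat H_k$.

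**Lemma 6.** *(a) $\Lambda_k-\Lambda_{k+1}\ge v_k/40\ge\omega_k/80$, and $n_{k+1}-n_k\lesssim(L_kH_k)^q$.*

*(b) The quantities $\sup_kU_k$, $\sum_nt_n$ and $\sum_kH_k\Lambda_{k+1}$ are at most $K$, and all iterates lie in $\mathcal B$.*

*(c) The quantities $A_{k-1}\Lambda_k$, $1/H_k$ and $L_k$ are at most $K$. Every capped cycle satisfies*
$$1/H_k\le KA_{k-1}^{\tau}(\Lambda_k-\Lambda_{k+1}).\tag{19}$$

*Proof.* (a) The call in cycle $k$ is admissible, with anchor $n=n_k$ and $\sigma^2=H_k^2r_n^2/5$. Let $J,S,T,\nu$ refer to this call, and put
$$u_k=\theta_n-\theta_{n_{k+1}}+0.4\varepsilon_0\omega_k .$$
By (11) and Lemma 4(d),
$$\tfrac12(1-\varepsilon_0)H_k^2r_{n_{k+1}}^2\le J+b_k\le2g_nH_ku_k,\qquad T\lesssim g_nH_ku_k.\tag{20}$$
Thus $u_k\ge0$ and $\max\{u_k,\omega_k/2\}\le v_k\le u_k+\omega_k$. In particular, $U_k\ge0$ and $H_{k+1}\le2H_k$.

Now (20) and (10) give $\omega_{k+1}\le10u_k$. Consequently,
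$$\Lambda_k-\Lambda_{k+1}\ge\tfrac12u_k+\tfrac1{40}\omega_k\ge\tfrac1{40}v_k .$$
By (11) and Lemma 4(a), $\lambda\nu\le J+b_k\lesssim b_k$, so $\nu\lesssim(L_kH_k)^q$. Short and long steps alternate within a cycle, so the cycle has $2\nu-1$ steps.

(b) By (20), $\sum_{i<n_{k+1}}t_i\le K_1U_k$ for an absolute constant $K_1$. Lemma 1(c) gives, for $N\le n_{k+1}$,
$$\tfrac12\|x_N-x^*\|^2+g(x^*)\sum_{i<N}\eta_i(\theta_i-\theta^*)\le\tfrac12\|x_1-x^*\|^2+K_1U_k.\tag{21}$$
In cycle $k$ we have $S=(J+T)/\gamma\ge-b_k/g_n=-\varepsilon_0H_k\omega_k/5$. Hence
$$\sum_{n_k\le i<n_{k+1}}\eta_i(\theta_i-\theta^*)=S+H_k(\theta_{n_{k+1}}-\theta^*)\ge H_k\Lambda_{k+1}-H_kv_k .$$
Therefore
$$B_k:=\sum_{j\le k}H_j\Lambda_{j+1}\le c_0(1+U_k),\qquad c_0=1+\frac{\|x_1-x^*\|^2+K_1}{g(x^*)} .$$

It follows that $H_{j+1}-H_j\le\min\{1,c_0^2/B_j^2\}H_j$. Summation by parts, with $B_0=0$, gives
$$\sum_{j\le k}H_j(\Lambda_j-\Lambda_{j+1})\le H_1\Lambda_1+\sum_{j<k}\min\Big\{1,\frac{c_0^2}{B_j^2}\Big\}(B_j-B_{j-1})\le H_1\Lambda_1+2c_0 .$$
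In the last step we compared the sum with $\int_0^\infty\min\{1,c_0^2/z^2\}\,dz$. By (a),
$$\sum_jH_jv_j\le Q:=40(H_1\Lambda_1+2c_0).$$
Concavity of $g$ and (21) now yield
$$U_k\le Q\Big(1+g(x^*)+\|\nabla g(x^*)\|\sqrt{\|x_1-x^*\|^2+2K_1U_k}\Big).$$
So $U_k$ is bounded in terms of (18). The bounds on the two series follow, and (21) determines the ball $\mathcal B$.

(c) Since $C\cap\mathcal B$ is compact, $g$ has a positive minimum there. Thus $g_n$, $1/g_n$ and $\beta_n$ are at most $K$. Monotonicity of $\Lambda_k$ gives $A_{k-1}\Lambda_k\le\Lambda_1+B_{k-1}\le K$.

In a capped cycle, $H_kr_{n_k}\ge A_{k-1}^{-\tau/2}/K$, because $A_{k-1}\ge1$. Hence $1/H_k\le KA_{k-1}^\tau\omega_k$, and (19) follows from (a). In particular, $1/H_k\le KA_{k-1}^{\tau-1}\le K$ in capped cycles.

In any other cycle, $H_k\ge H_{k-1}$, or $k=1$ and $H_1=1/\ell_1$. So $1/H_k\le K$ for all $k$. Since $\theta_{n_k}\le\theta^*+\Lambda_1$, also $L_k\le K$. □

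**Theorem 1.** *Assume (A$_f$), (A$_g$) and $\mathcal S\ne\emptyset$. For every $x_1\in C$ and $\tau\in[0,1]$, Algorithm 2 either stops at a solution of (1) or generates a sequence $\{x_n\}$ that converges to a solution of (1).*

*Proof.* By Lemma 6(c), $A_k\to\infty$ and $\Lambda_k\to0$. The bounded sequence $\{x_{n_k}\}$ therefore has a cluster point $\bar x\in\mathcal S$. By Lemma 1(c) and Lemma 6(b), the sequence
$$\|x_n-\bar x\|^2+2\sum_{l\ge n}t_l$$
is finite and nonincreasing. It tends to zero along a subsequence, so $x_n\to\bar x$. □

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that Algorithm 2 does not stop, and let*
$$p=\Big(q+\frac{\tau(1-q)}2\Big)^{-1},\qquad q=0.7855 .$$
*Then, for all $N\ge1$,*
$$\min_{n\le N}\theta_n-\theta^*\le\frac K{N^{p}},\qquad\theta_N-\theta^*\le\frac K{N^{\tau p}},$$
*where $K$ depends only on (18) and on $\min_{C\cap\mathcal B}g$. Moreover, $\min_{n\le N}\theta_n-\theta^*=o(N^{-p})$. For $\tau=0$ we have $p>1.273$, and for $\tau=1$ we have $p>1.12$.*

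*Proof.* By Lemma 6, cycle $k$ has at most $KH_k^q$ steps. Fix $D\in\{1,2,4,\dots\}$ and consider the cycles with $D\le A_{k-1}<2D$. Since $H_k\le2H_{k-1}$ and $H_1\le1/\ell_1$, their values $H_k$ add up to at most $KD$.

Split these cycles into runs by starting a new run at each capped cycle. Within a run, $H_k$ grows by a factor of at least $1+(1+\sup_jU_j)^{-2}$ per cycle. So a run whose values $H_k$ add up to $G$ has at most $KG^q$ steps.

At most one run does not start with a capped cycle, and it has at most $KD^q$ steps. For the other runs, (19) and $\Lambda_k\le K/D$ give
$$\sum G\le KD,\qquad\sum\frac1G\le KD^{\tau-1}.$$
By Hölder's inequality,
$$\sum G^q\le\Big(\sum G\Big)^{\frac{1+q}2}\Big(\sum\frac1G\Big)^{\frac{1-q}2}\le KD^{1/p}.$$
Since $q\le1/p$, summing over $D$ gives
$$n_{k+1}\le KA_{k-1}^{1/p}.\tag{22}$$

Let $n_k\le N<n_{k+1}$. By Lemma 6(c) and (22),
$$\min_{n\le N}\theta_n-\theta^*\le\Lambda_k\le K/A_{k-1}\le KN^{-p}.$$
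By (9) and the choice of $H_k$,
$$\theta_N-\theta_{n_k}\le KH_k^2r_{n_k}^2\le KA_{k-1}^{-\tau}\le KN^{-\tau p}.$$
Together with the bound on $\Lambda_k$, this proves the second estimate.

Finally, for $j<k$, monotonicity gives $(A_k-A_j)\Lambda_{k+1}\le\sum_{i>j}H_i\Lambda_{i+1}$. The right-hand side is the tail of a convergent series, and $\Lambda_k\to0$. Hence $A_k\Lambda_{k+1}\to0$, and (22) gives the $o(N^{-p})$ statement. □

## 4. Examples

The examples below compare the scope of our results with that of [1]. We report no numerical experiments.

### 4.1. An Unbounded Denominator

Let $C=[0,\infty)$, $f(x)=1+x^2$ and $g(x)=1+x$. The unique solution is $\sqrt2-1$. There is no finite $M$, so the rule of [1] is not defined without first restricting $C$. Theorems 1 and 2 apply directly.

### 4.2. Nonincreasing Step Sizes

A variant of the standard Huber example (see [17]) shows that the monotonicity of the steps in [1] must be given up.

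Take $C=\mathbb R$, $g\equiv1$, $L_f=1$, $x_1=0$, $f(0)=2$ and $f'(0)=-1$. Consider any deterministic rule that computes $\eta_1$ from these data and keeps $0<\eta_n\le\eta_1$. Let $D=2+2\eta_1$ and $N\ge D$, and define $f$ by
$$f'(x)=\begin{cases}x-1,&x\le1-1/N,\\-1/N,&1-1/N\le x\le D,\\x-D-1/N,&x\ge D.\end{cases}$$
Then $f$ is convex and positive, and its minimizer is $D+1/N$.

A step starting in $[0,1]$ ends at a point no larger than $1+\eta_1$. A step starting in $[1,D]$ has length at most $\eta_1/N$. Hence $x_n\le D-1$ for $n\le N$, and
$$\min_{n\le N}\theta_n-\theta^*\ge1/N .$$
The data (18) stay bounded as $N$ grows. So no such rule satisfies a bound of the form given in Theorem 2 with an exponent greater than one.

## 5. Conclusions

For solvable smooth convex–concave fractional programs, step sizes alone accelerate the projection gradient iteration of [1]. The exponent for the best iterate rises from $1$ to more than $1.273$. Alternatively, an exponent above $1.12$ holds at every iterate. In both cases the whole sequence converges to a solution, and no upper bound on the denominator is needed.

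These are complexity results. The constant $\varepsilon_0$ that our proof permits is very small, we have not computed it, and we claim no practical speed-up. The best possible exponents for iteration (2) remain open.
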